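# Doubly Robust Estimation under Unknown Spillovers: The Minimax Rate and a Privacy-Based Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment reduces the variance of treatment effect estimates, and sample splitting is the usual way to keep it from adding bias. Splitting works because one unit's treatment does not affect another unit's outcome. We ask what is possible when weak spillovers of unknown form may be present. For every symmetric convex class of adjustments that satisfies a mild growth condition, we determine up to constants how close an estimator can come to the best adjustment in the class. The rate is set by the equation $\omega(r)=r^{3/2}/\sqrt\gamma$, where $\omega$ is the local Gaussian width of the class and $\gamma$ is the strength of the spillovers. For fixed $\gamma$, the best adjustment for $d$ equal strata can be matched if and only if $d=o(\sqrt n)$. Thus the dimension barrier that splitting removes in the absence of spillovers returns for every estimator, even when each outcome depends on a single treatment. For smooth classes, spillovers double the dimension that appears in the rate. The optimal rate is attained by a doubly robust estimator whose learner averages the Gaussian mechanism from differential privacy. For fixed $\gamma$, it needs no sample splitting.

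## 1 Introduction

We study treatment effect estimation in a finite population whose treatments were assigned independently, with known but unequal probabilities. Doubly robust estimators are a standard choice here. They subtract a learned prediction from each outcome before weighting by the inverse propensity score.

Witter and Musco [WM24] derived the exact variance of these estimators under split training. Besides the prediction error, their formula has a second term that measures how the predictions respond to changes in other units' treatments. They related this term to differential privacy, but private training did not help in their experiments. They also found that estimators without splitting performed best, and left the analysis of those estimators open.

We show that splitting and privacy take on different roles once outcomes can also respond to other units' treatments. Splitting then fails to remove the bias, and no other method can remove it without a cost in variance. Calibrated noise in training achieves the best possible tradeoff. We start with an example.

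### 1.1 A Literacy Program with Spillovers

Suppose that a program gives books to children, each with probability $1/2$. There are $d$ schools with $n/d$ children each, and books get passed around. Take the extreme case where a child's outcome depends only on the share of schoolmates who are treated:
$$
y_i(z)=\frac{\gamma}{n/d-1}\sum_{j\ne i\text{ in the school of }i}\Big(z_j-\frac12\Big).
$$
The effect of a child's own treatment is zero, and the unadjusted Horvitz-Thompson estimator is unbiased for it.

Now adjust each outcome by the mean outcome of some other children in the same school. The training data exclude child $i$, but every training outcome depends on $z_i$. By Lemma 4 below, the bias is $-\gamma/(n/d-1)\approx-\gamma d/n$ for every split chosen independently of the treatments. This exceeds the usual $n^{-1/2}$ standard error once $\gamma d\gg\sqrt n$. The question is whether a better estimator can keep the benefit of adjustment and avoid this bias.

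### 1.2 Treatment Effect Estimation

There are $n\ge3$ units. The treatments $z_i\in\{0,1\}$ are independent, with known propensity scores $p_i\in[\kappa,1-\kappa]$. A *population* is a fixed map $y:\{0,1\}^n\to[-1,1]^n$, and we observe $z$ and $y(z)$. Let $z^{(j\to b)}$ be $z$ with its $j$th entry set to $b$, and let
$$D_j\phi(z)=\phi(z^{(j\to1)})-\phi(z^{(j\to0)}).$$
The target is the average effect of a unit's own treatment,
$$
\tau(z)=\frac1n\sum_{i=1}^n D_iy_i(z).
$$
This is the assignment-conditional effect of [SAH21]. Without spillovers it is the usual average treatment effect.

The *spillover matrix* $\Gamma(z)$ has entries $D_jy_i(z)$ for $i\neq j$ and zeros on the diagonal. For $\gamma\in[0,1]$, let $\mathcal P_\gamma$ be the set of populations with operator norm $\|\Gamma(z)\|\le\gamma$ for all $z$. This holds, for example, if each unit sends and receives a total absolute spillover of at most $\gamma$. Direct effects may be heterogeneous, spillovers may be nonlinear, and no network is given.

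The doubly robust estimator with adjustment $f\in\mathbb R^n$ is
$$
\hat\tau_f=\frac1n\sum_{i=1}^n\Big(\frac{y_i(z)-f_i}{p_i}\mathbb 1_{z_i=1}-\frac{y_i(z)-f_i}{1-p_i}\mathbb 1_{z_i=0}\Big).
$$
The familiar form with two outcome models corresponds to $f_i=(1-p_i)f_i^{(1)}+p_if_i^{(0)}$ [WM24].

Covariates enter through a class $\mathcal F\subset[-1,1]^n$ of candidate adjustments, evaluated at the $n$ units. We assume that $\mathcal F\ne\{0\}$ is closed, convex and symmetric about the origin. We do not assume that it fits the outcomes.

Let $\mathrm{err}(\hat\tau)=(\mathbb E(\hat\tau-\tau(z))^2)^{1/2}$. The *regret* of an estimator is the amount by which its error exceeds that of the best fixed adjustment, which we call the *oracle*. Our object of study is the minimax regret
$$
\mathrm{Reg}(\mathcal F,\gamma)=\inf_{\hat\tau}\ \sup_{y\in\mathcal P_\gamma}\Big(\mathrm{err}(\hat\tau)-\min_{f\in\mathcal F}\mathrm{err}(\hat\tau_f)\Big).
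$$
The infimum is over all estimators, including biased and randomized ones. Making no adjustment gives regret $O(n^{-1/2})$. We say that the oracle can be *matched* if the regret is $o(n^{-1/2})$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$, and $g$ is a standard Gaussian vector.

### 1.3 Related Work

Without spillovers, analyses of ordinary regression adjustment need roughly $d\ll\sqrt n$ covariates [LD21]. Bias correction, leave-one-out fitting and decorrelation relax or remove this restriction [LD21, WG18, SMDW23]. Mou, Wainwright and Bartlett [MWB22] give finite-sample upper and lower bounds for general convex classes with independent observations.

Sävje, Aronow and Hudgens [SAH21] showed that unadjusted estimators remain consistent under limited unknown interference. When the network is known, one can exclude neighbors from the training set [ESEB25, YZL26]. For sparse networks, Yu, Zhao and Liu [YZL26] allow $d=o(n)$ in this way. Wang and Li [WL25] ask, for a different estimand, how quickly the dimension may grow under interference. The minimax theories of [KHS26, KA26] describe how the risk depends on the interference structure. Our question is how it depends on the class of adjustments when that structure is unknown.

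The closest upper bounds use stable learners in place of splitting. They are due to Chen, Syrgkanis and Austern [CSA22] for independent data and Cao and Leung [CL25] for dependent data. These papers give sufficient conditions for asymptotic validity. We are not aware of an earlier minimax rate for regression adjustment under unknown spillovers.

Several of our tools have precedents. Privacy controls the bias from reusing data [DFH+15], and the mean of a private mechanism is stable [LAG+19]. Local Gaussian widths govern convex least squares [Cha14]. Our lower bound correlates a fit with its input noise, as in fingerprinting arguments [DSS+15]. Lemma 7 adapts Pisier's proof of the K-convexity inequality [Pis89].

### 1.4 Our Contributions

1. We determine the minimax regret, up to constants, for every class that satisfies a growth condition on its Gaussian width (Theorem 1). The upper bound does not need this condition.
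2. We evaluate the rate for strata, linear models and smooth functions (Corollary 2). We also show that the $\sqrt n$ barrier persists for very sparse unknown networks (Theorem 3).
3. We give a doubly robust estimator that attains the rate, with a finite-sample analysis both with and without splitting (Theorem 5).

## 2 The Minimax Rate

Let $W$ be the diagonal matrix with entries $W_i=(p_i(1-p_i))^{-1/2}$. Put $K=W\mathcal F$ and $R=\max_{a\in K}\|a\|$. The *local Gaussian width* and the *effective dimension* at radius $r$ are
$$
\omega(r)=\mathbb E\max_{a\in K,\ \|a\|\le r}\langle g,a\rangle,\qquad k(r)=\Big(\frac{\omega(r)}{r}\Big)^2 .
$$
The function $\omega$ is concave, so $k$ is continuous and nonincreasing. Also $k(r)\ge2/\pi$ for $r\le R$, because $K$ contains a symmetric segment of radius $R$. For $\gamma>0$, define the *critical radius*
$$
r_\gamma=\max\{r\in(0,R]:\ r\le\gamma\,k(r)\}.
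$$
If $r_\gamma<R$, it solves $\omega(r)=r^{3/2}/\sqrt\gamma$. The corresponding equation for least squares is $\omega(r)=r^2$.

For an integer $m\ge1$, call $\mathcal F$ *$m$-regular at $r$* if
$$\omega(2^{-m}r)<\frac{\omega(r)}{14m}.$$
Any bound of the form $\omega(\lambda r)\le B\lambda^\alpha\omega(r)$ for all $\lambda\in(0,1]$, with $\alpha>0$, gives this with $m$ depending only on $B$ and $\alpha$.

**Theorem 1.** *Let $\gamma\in(0,1]$ and suppose that $\gamma r_\gamma\ge\log n$. Then*
$$
\mathrm{Reg}(\mathcal F,\gamma)\le C\,\frac{r_\gamma}{n}.
$$
*If in addition $\mathcal F$ is $m$-regular at $r_\gamma$ and $n\ge n_0(\kappa,m)$, then*
$$
\mathrm{Reg}(\mathcal F,\gamma)\ge c\,4^{-m}\,\frac{r_\gamma}{n}.
$$

The constants do not depend on $\gamma$, so the theorem covers spillovers that vanish as $n$ grows. We prove it at the end of Section 4.

### 2.1 Rates by Function Class

**Corollary 2.** *Let $n$ be large. In (a) and (b) assume $\gamma r_\gamma\ge\log n$. In (c) and (d) let $\gamma>0$ be fixed. The implied constants may depend on the fixed parameters in each case.*

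*(a) **Strata.** If $\mathcal F$ consists of the vectors in $[-1,1]^n$ that are constant on each of $d$ equal strata, then*
$$\mathrm{Reg}(\mathcal F,\gamma)\asymp\min\Big\{\frac{\gamma d}{n},\frac1{\sqrt n}\Big\}.$$

*(b) **Linear models.** Let $\mathcal F=V\cap[-1,1]^n$, where $V$ is a $d$-dimensional subspace with leverage scores $O(d/n)$. If $\gamma d\le\sqrt{n/\log n}$, then $\mathrm{Reg}(\mathcal F,\gamma)\asymp\gamma d/n$.*

*(c) **Polynomial entropy.** Let $N(\delta)$ be the covering number of $\mathcal F$ in the norm $\|\cdot\|/\sqrt n$, and let $0<\beta<2$. Suppose that $\log N(\delta)\lesssim\delta^{-\beta}$ for all $\delta$, and that $\log N(\delta)\gtrsim\delta^{-\beta}$ for $\delta$ between $n^{-1/(2+\beta)}$ and a positive constant. Then*
$$\mathrm{Reg}(\mathcal F,\gamma)\asymp n^{-\frac12-\frac1{2+2\beta}}.$$

*(d) **Hölder functions.** Let the covariates form a regular grid in $[0,1]^{d_0}$, and let $\mathcal F$ be the unit Hölder ball with exponent $\alpha\in(0,1]$. For every $d_0$,*
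$$\mathrm{Reg}(\mathcal F,\gamma)\asymp n^{-\frac12-\frac{\alpha}{2\alpha+2d_0}}.$$

The proof is in Appendix E. For comparison, take $\gamma=0$. Theorem 5 then gives regret $O(\sqrt{d\log n}/n)$ in (a) and (b), and $n^{-1/2-1/(2+\beta)}$ up to logarithms in (c). Spillovers of fixed strength therefore replace $d$ by $d^2$ and $\beta$ by $2\beta$.

In particular, for fixed $\gamma>0$ the oracle in (a) can be matched if and only if $d=o(\sqrt n)$. The range $d=O(\log n)$, which the corollary may omit, follows directly from Theorem 5.

### 2.2 Sparse Spillovers

The hard populations behind Theorem 1 spread a small spillover over many pairs of units. The barrier does not depend on this feature.

**Theorem 3.** *Let $p_i=1/2$, let $\gamma\in(0,1]$, and let $\mathcal F$ be as in Corollary 2(a) with $d\ge C\sqrt n$. Every estimator has regret at least $c\min\{\gamma d/n,\,n^{-1/2}\}$ on some population in which*

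- *each outcome depends on at most one treatment and changes by at most $\gamma$, and*
- *each treatment affects at most $\log n$ outcomes.*

The proof is in Appendix F. So the dimensions that are feasible with a known sparse network are out of reach when the network is unknown.

## 3 Doubly Robust Analysis

Write $\xi_i=W_i(z_i-p_i)$ for the standardized treatments, and put $\partial_j=W_j^{-1}D_j$. For $u:\{0,1\}^n\to\mathbb R^n$, let $\partial u$ be the matrix with entries $(\partial u)_{ij}=\partial_ju_i$, and let
$$
\bar u_i(z)=(1-p_i)\,u_i(z^{(i\to1)})+p_i\,u_i(z^{(i\to0)}).
$$
The variance identity in the next lemma is that of [WM24], stated for a general vector of residuals. The proof is in Appendix A.

**Lemma 4.** *For every $u$, we have $\langle\xi,u\rangle=\operatorname{tr}\partial u+\langle\xi,\bar u\rangle$. The last term has mean zero, and*
$$
\mathbb E\langle\xi,\bar u\rangle^2=\mathbb E\|\bar u\|^2+\sum_{i\ne j}\mathbb E[\partial_j\bar u_i\,\partial_i\bar u_j]\le\frac1\kappa\Big(\mathbb E\|u\|^2+\mathbb E\|\partial u\|_F^2\Big).
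$$

For any data-dependent adjustment $\hat y(z)$, taking $u=W(y-\hat y)$ gives
$$
n(\hat\tau_{\hat y}-\tau(z))=-\sum_iD_i\hat y_i+\langle\xi,\bar u\rangle. \tag{1}
$$
Without spillovers, splitting makes the first sum vanish. With spillovers, $z_i$ can reach $\hat y_i$ through the other outcomes.

The lemma also identifies the oracle. For fixed $f$, it shows that $n^2\mathrm{err}(\hat\tau_f)^2$ equals $\|W(\mathbb E\bar y-f)\|^2$ plus a term that does not involve $f$. Let $\Pi$ be the Euclidean projection onto $K$. The oracle adjustment $f^*$ is then given by
$$Wf^*=\Pi(W\mathbb E\bar y).$$

Our learner applies $\Pi$ to an unbiased estimate of $W\mathbb E\bar y$, after adding Gaussian noise, and averages over the noise.

> **Algorithm 1: Doubly Robust Estimator with Smoothed Training**
>
> **Input:** treatments $z$, outcomes $y(z)$, propensity scores $p$, class $\mathcal F$, noise level $s$, and $\theta\in\{0,1\}$.
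>
> 1. Form the weighted outcomes $x_i=W_i\,\xi_i^2\,y_i(z)$.
> 2. Define the smoothed fit $A_s(v)=\mathbb E_g\,\Pi(v+sg)$ for $v\in\mathbb R^n$.
> 3. Set $\hat y_i=W_i^{-1}\,[A_s(x-\theta x_ie_i)]_i$ for each $i$.
>
> **Return** $\hat\tau_{\hat y}$.

With $\theta=0$ there is no splitting. With $\theta=1$, each unit's own outcome is left out of its prediction.

**Theorem 5.** *Let $k\ge1$ and $s\ge\sqrt{\log n}$ satisfy $\omega(s\sqrt k)\le sk$. For every $\gamma\in[0,1]$ and $y\in\mathcal P_\gamma$, Algorithm 1 satisfies*
$$
\Big(\mathbb E(\hat\tau_{\hat y}-\hat\tau_{f^*})^2\Big)^{1/2}\le\frac Cn\Big(s\sqrt k+(\gamma+1-\theta)\,k\Big).
$$

The proof is in Appendix B. The first term is the accuracy lost to noise. The second bounds the first sum in (1). More noise allows a smaller $k$, and for $\theta=1$ the terms balance at the critical radius. Leaving one out replaces $\gamma+1$ by $\gamma$, so for fixed $\gamma$ it changes only the constant.

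**The role of privacy.** Changing one treatment moves $x$ by $O(1)$ in Euclidean norm, however its spillovers are distributed. Hence $x+sg$ is a Gaussian mechanism for the treatments, and it can be calibrated without knowing the network. The proof uses its privacy guarantee to bound the Jacobians of $A_s$ at all nearby inputs by one matrix of trace $O(k)$.

**Computation.** Each evaluation of $A_s$ can be replaced by the mean of $n$ fresh noisy projections. By Lemma 8(a), this adds $O(s\sqrt k/n)$ to the error.

## 4 Lower Bound

The same smoothed fit produces the hard populations. We draw a hidden Gaussian vector and pass it through a smoothed projection to obtain the outcomes. Under the null, treatments do nothing. Under the alternative, they shift the hidden vector by too little to detect. Most of the shift appears as spillover, but a part of it returns to each treated unit and creates a direct effect.

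Define
$$M_s=\nabla A_s(0),\qquad \nu_s=\|M_s\|_F^2.$$

**Theorem 6.** *For every $\mathcal F$, every $\gamma\in(0,1]$ and every $s>0$ with $\nu_s\ge C$,*
$$
\mathrm{Reg}(\mathcal F,\gamma)\ge\frac cn\min\{\gamma\nu_s,\ s\sqrt{\nu_s}\}.
$$

The proof is in Appendix C. In the populations it constructs, $y(z)\in\mathcal F$ for every $z$. The oracle's error is smaller than the lower bound by a factor of order $\sqrt{\nu_s}$. Thus the loss occurs even when the covariates explain the outcomes almost completely.

The upper bound depends on the trace of the Jacobian, while the lower bound depends on its squared Frobenius norm. These can be far apart if the Jacobian has many small eigenvalues. The next lemma, proved in Appendix D, rules this out.

**Lemma 7.** *Suppose that $\mathcal F$ is $m$-regular at some $r\le R$ with $k=k(r)\ge1$. Then $\nu_s\ge4^{-m}k$ for $s=r/\sqrt k$.*

**Proof of Theorem 1.** Put $r=r_\gamma$, $k=k(r)$ and $s=r/\sqrt k$. Then $k\ge r/\gamma\ge\log n$.

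If $r=R$, the unadjusted estimator has regret at most $R/n$, since $\mathbb E(\hat\tau_0-\hat\tau_f)^2=\|Wf\|^2/n^2$. If $r<R$, then $r=\gamma k$ and $s^2=\gamma r\ge\log n$. Theorem 5 with $\theta=1$ and the triangle inequality give regret at most $Cr/n$.

For the lower bound, Lemma 7 gives $\nu_s\ge4^{-m}k$, which exceeds $C$ when $n\ge n_0$. Theorem 6 then yields
$$n\,\mathrm{Reg}(\mathcal F,\gamma)\ge c\min\{4^{-m}\gamma k,\ 2^{-m}r\}\ge c\,4^{-m}r.\qquad\square$$

## 5 Limitations and Conclusion

We assumed that propensity scores are known and bounded away from zero and one, and we did not optimize constants. The optimal noise level uses a bound on $\gamma$. The averaged learner inherits stability from a private mechanism, but the final estimate is not itself private. Theorem 1 does not characterize irregular or nonconvex classes, or the range $\gamma r_\gamma<\log n$. Theorem 6 and Corollary 2(d) give partial results beyond regular classes.

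Within these limits, we have identified the cost of regression adjustment under unknown spillovers. A fit with effective dimension $k$ carries an error of order $\gamma k/n$, and no estimator improves on the best tradeoff between this error and the loss from fitting more coarsely. Smoothed training attains that tradeoff. For spillovers of fixed strength, it does so without splitting the data.

## Appendix A: The Error Identity

**Proof of Lemma 4.** Checking the cases $z_i=1$ and $z_i=0$ gives $\xi_i(u_i-\bar u_i)=\partial_iu_i$. Summing over $i$ proves the decomposition. Since $\bar u_i$ does not depend on $z_i$, we have $\mathbb E[\xi_i\bar u_i]=0$ and $\mathbb E[\xi_i^2\bar u_i^2]=\mathbb E\bar u_i^2$.

For $i\ne j$, condition on all treatments except $z_i$ and $z_j$. Then
$$\bar u_i=a+\xi_j\,\partial_j\bar u_i,\qquad \bar u_j=a'+\xi_i\,\partial_i\bar u_j,$$
where $a$, $a'$ and the two derivatives are constants. The conditional mean of $\xi_i\xi_j\bar u_i\bar u_j$ is therefore $\partial_j\bar u_i\,\partial_i\bar u_j$. This proves the identity.

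By Jensen's inequality and $p_i\in[\kappa,1-\kappa]$, we have $\mathbb E\bar u_i^2\le\kappa^{-1}\mathbb Eu_i^2$. In the same way, $\mathbb E(\partial_j\bar u_i)^2\le\kappa^{-1}\mathbb E(\partial_ju_i)^2$ for $j\neq i$. Bounding each cross term by the mean of the two squares gives the inequality. $\square$

## Appendix B: Analysis of Smoothed Training

The projection $\Pi$ is the gradient of the convex function $v\mapsto\max_{a\in K}(\langle v,a\rangle-\|a\|^2/2)$. It satisfies
$$
\|\Pi(v)-\Pi(v')\|^2\le\langle v-v',\Pi(v)-\Pi(v')\rangle. \tag{2}
$$
Its Jacobian exists almost everywhere and is symmetric, with $0\preceq\nabla\Pi\preceq I$. By Jensen's inequality, $A_s$ also satisfies (2). Gaussian integration by parts gives
$$
\nabla A_s(v)=\mathbb E\,\nabla\Pi(v+sg)=s^{-1}\,\mathbb E[\Pi(v+sg)\,g^\top]. \tag{3}
$$

Let $Z_r=\max\{\langle g,a\rangle:a\in K,\ \|a\|\le r\}$. This is an $r$-Lipschitz function of $g$. The Gaussian Poincaré inequality and rescaling give, respectively,
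$$
\mathbb EZ_r^2\le\omega(r)^2+r^2,\qquad \langle g,a\rangle\le Z_r\Big(\ell+\frac{\|a\|}{r}\Big)\quad\text{for all }\ell>0,\ a\in\ell K. \tag{4}
$$

**Lemma 8.** *Let $k\ge1$, $r=s\sqrt k$ and $\omega(r)\le sk$. Fix $v\in\mathbb R^n$ and put $H=\nabla\Pi(v+sg)$.*

*(a) We have $\mathbb E\|H\|_F^2\le\mathbb E\operatorname{tr}H\le6k$ and $\mathbb E\|\Pi(v+sg)-\Pi(v)\|^2\le6r^2$.*

*(b) Suppose that $s\ge\sqrt{\log n}$ and $\|o\|\le b$. There is a constant $C_b$, depending only on $b$, such that for all vectors $a$ and $w$,*
$$
\nabla A_s(v+o)\preceq Q:=C_b\nabla A_s(v)+I/n,\qquad \big(a^\top\nabla A_s(v+o)\,w\big)^2\le C_b\,\mathbb E(a^\top Hw)^2.
$$

**Proof.** (a) Let $\Delta=\Pi(v+sg)-\Pi(v)\in2K$ and $X=\langle g,\Delta\rangle$. By (2), $\|\Delta\|^2\le sX$. By (4),
$$
X\le2Z_r+\frac{Z_r\sqrt{sX}}r\le2Z_r+\frac X2+\frac{sZ_r^2}{2r^2}.
$$
Hence $\mathbb EX\le4sk+s(k+1)\le6sk$, and so $\mathbb E\|\Delta\|^2\le6r^2$. By (3), $\mathbb E\operatorname{tr}H=\mathbb EX/s\le 6k$. Finally, $\|H\|_F^2\le\operatorname{tr}H$ because $0\preceq H\preceq I$.

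(b) We have $\nabla A_s(v+o)=\mathbb E[H\Lambda]$, where
$$\Lambda=\exp\big(\langle g,o\rangle/s-\varsigma^2/2\big),\qquad \varsigma=\|o\|/s\le b/\sqrt{\log n}.$$
The second claim follows from Cauchy-Schwarz and $\mathbb E\Lambda^2=e^{\varsigma^2}\le e^{b^2}$.

For the first claim, note that $\log\Lambda$ has law $N(\varsigma^2/2,\varsigma^2)$ under the measure with density $\Lambda$. With $\varepsilon=b^2/2+\sqrt2\,b$, the Gaussian tail bound gives
$$\mathbb E[\Lambda\,\mathbb 1_{\Lambda>e^\varepsilon}]\le e^{-b^2/\varsigma^2}\le1/n.$$
This is the $(\varepsilon,1/n)$ privacy guarantee of the Gaussian mechanism. Since $0\preceq H\preceq I$, it implies $\mathbb E[H\Lambda]\preceq e^\varepsilon\,\mathbb EH+I/n$. $\square$

We use the matrix $Q$ as follows. If $0\preceq B_j\preceq Q$ for every $j$, then for any $n\times n$ matrices $U$ and $V$, two applications of Cauchy-Schwarz give
$$
\sum_j|(Ue_j)^\top B_jVe_j|\le\sqrt{\operatorname{tr}(U^\top QU)\operatorname{tr}(V^\top QV)}\le\|U\|\,\|V\|\operatorname{tr}Q. \tag{5}
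$$

**Proof of Theorem 5.** Write $A=A_s$ and $r=s\sqrt k$. Averaging $\xi_i^2y_i$ over $z_i$ gives $\bar y_i$. So $\mu:=\mathbb Ex(z)=W\mathbb E\bar y$, and $Wf^*=\Pi(\mu)$. Put $u=W(\hat y-f^*)$. Then $n(\hat\tau_{\hat y}-\hat\tau_{f^*})=-\langle\xi,u\rangle$. Since $k\le r^2$, by Lemma 4 it suffices to prove
$$
|\operatorname{tr}\partial u|\le C(\gamma+1-\theta)k,\qquad\|\partial u\|_F^2\le Ck,\qquad\mathbb E\|u\|^2\le Cr^2,
$$
where the first two bounds hold for every $z$.

Let $J(z)$ be the matrix with entries $J_{ij}=D_jx_i$. Its off-diagonal part is $W\operatorname{diag}(\xi_i^2)\,\Gamma(z)$, which has norm at most $C\gamma$. Its diagonal entries and the entries of $x$ are bounded by $C$. In particular, $\|J(z)\|\le C$.

Fix $z$ and apply Lemma 8 at $v=x(z)$. Every input to $A$ used at $z$, or at an assignment that differs from $z$ in one place, lies within a constant distance $b$ of $v$. Integrating along a segment gives
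$$
D_ju_i=e_i^\top B_{ij}\,(Je_j-\theta J_{ij}e_i), \tag{6}
$$
where $B_{ij}$ is an average of matrices $\nabla A(v+o)$ with $\|o\|\le b$. By Lemma 8, $0\preceq B_{ij}\preceq Q$ and $\operatorname{tr}Q\le Ck$.

*Trace.* Apply (5) and (6) with $U=I$ and $V=J-\theta\operatorname{diag}(J)$. Since $\|V\|\le C(\gamma+1-\theta)$, the first bound follows.

*Frobenius norm.* By (6) and the second part of Lemma 8(b),
$$
\sum_{i,j}(D_ju_i)^2\le C\,\mathbb E_g\Big[\|HJ\|_F^2+\sum_iH_{ii}^2\sum_jJ_{ij}^2\Big]\le C\|J\|^2\,\mathbb E_g\|H\|_F^2\le Ck.
$$

*Accuracy.* Decompose
$$
u=\big(W\hat y-A(x)\big)+\big(A(x)-A(\mu)\big)+\big(A(\mu)-\Pi(\mu)\big).
$$
By Lemma 8(b), the square of the $i$th entry of the first term is at most $Cx_i^2\,\mathbb E_gH_{ii}^2$. These squares sum to at most $Ck$. By Lemma 8(a), the third term has squared norm at most $6r^2$.

For the second term we use a covariance formula. Let $z^\rho$ keep each coordinate of $z$ with probability $\rho$ and resample it otherwise. For real functions $\phi$ and $\psi$,
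$$
\operatorname{Cov}(\phi,\psi)=\int_0^1\sum_j\mathbb E[\partial_j\phi(z^\rho)\,\partial_j\psi(z)]\,d\rho.
$$
Indeed, in the orthonormal basis $\prod_{i\in S}\xi_i$, the integrand equals $\sum_{S\ne\emptyset}|S|\rho^{|S|-1}\hat\phi(S)\hat\psi(S)$.

As in (6), $D_j[A(x(z))]=B_j(z)J(z)e_j$ with $0\preceq B_j(z)\preceq Q$, where $Q$ is taken at $x(z)$. Now (2), the covariance formula and (5) give
$$
\begin{aligned}
\mathbb E\|A(x)-A(\mu)\|^2&\le\sum_i\operatorname{Cov}(x_i,A_i(x))\\
&=\int_0^1\mathbb E\sum_jW_j^{-2}\,(J(z^\rho)e_j)^\top B_j(z)J(z)e_j\,d\rho\le Ck.
\end{aligned}
$$
This proves the third bound. $\square$

## Appendix C: Proof of the Lower Bound

We use Le Cam's method with two priors, in the following form.

**Lemma 9.** *Let $P_0$ and $P_1$ be distributions over populations, let $\mathcal G$ be a set of populations, and let $\Delta>0$. Suppose that*

1. *the laws of $(z,y(z))$ under $P_0$ and $P_1$ are within $1/4$ in total variation;*
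2. *$\tau(z)=0$ under $P_0$, and $\tau(z)\ge2\Delta$ with probability at least $7/8$ under $P_1$;*
3. *$\mathcal G$ has probability at least $7/8$ under both, and the oracle's error is at most $\Delta/10$ on $\mathcal G$.*

*Then every estimator has regret at least $\Delta/4$ on some population in $\mathcal G$.*

**Proof.** By condition 1, $P_0(\hat\tau\ge\Delta)+P_1(\hat\tau<\Delta)\ge3/4$. By conditions 2 and 3, the probabilities of the event $\{y\in\mathcal G,\ |\hat\tau-\tau(z)|\ge\Delta\}$ under $P_0$ and $P_1$ sum to at least $3/8$. So on some population in $\mathcal G$, the error is at least $\Delta$ with probability at least $3/16$. The regret there is at least $(\sqrt3/4-1/10)\Delta\ge\Delta/4$. $\square$

**Proof of Theorem 6.** Write $M=M_s$ and $\nu=\nu_s$, and note that $0\preceq M\preceq I$. Let $\sigma=s/\sqrt2$ and $L=A_\sigma$. For a small constant $c_0$, set
$$t=\min\Big\{c_0\gamma,\ \frac{\sigma}{2\sqrt\nu}\Big\}.$$
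Draw $v\sim N(0,\sigma^2I)$ and define $Y=Wy$ by
$$
P_0:\ Y(z)=L(v),\qquad\qquad P_1:\ Y(z)=L(v+tM\xi).
$$
Since $K$ is convex, $L$ takes values in $K$. So $y(z)\in\mathcal F$ for all $z$. Under $P_0$ there are no effects and no spillovers, and the oracle's error is zero.

*The data are indistinguishable.* The KL divergence between the laws of $(z,v+tM\xi)$ and $(z,v)$ is
$$\frac{t^2\,\mathbb E\|M\xi\|^2}{2\sigma^2}=\frac{t^2\nu}{2\sigma^2}\le\frac18.$$
The data are the same function of these two pairs. Pinsker's inequality gives condition 1 of Lemma 9.

*The spillovers are small.* By (3), $\nabla L$ is a Gaussian average of matrices of norm at most one. Pinsker's inequality for shifted Gaussians therefore gives
$$\|\nabla L(w)-\nabla L(w')\|\le\|w-w'\|/\sigma.$$
Changing $z_j$ from $0$ to $1$ adds $tW_jMe_j$ to the argument of $L$. By Taylor's theorem, under $P_1$,
$$
\partial Y=t\,\nabla L(v+tM\xi)\,M+\mathcal E,\qquad\|\mathcal Ee_j\|\le\frac{Ct^2\|Me_j\|^2}{\sigma}\le\frac{Ct\|Me_j\|^2}{\sqrt\nu}. \tag{7}
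$$
We have $\|Me_j\|\le1$ and $\sum_j\|Me_j\|^2=\nu$. Hence $\|\mathcal E\|_F\le Ct$ and $|\operatorname{tr}\mathcal E|\le Ct\sqrt\nu$. It follows that, for every $v$ and $z$,
$$\|\partial Y\|\le Ct,\qquad\|\partial Y\|_F\le Ct\sqrt\nu.$$
The spillover matrix is the off-diagonal part of $W^{-1}(\partial Y)W$, so its norm is at most $Ct$. This is at most $\gamma$ if $c_0$ is small enough. Thus all these populations lie in $\mathcal P_\gamma$.

*The oracle is accurate.* Use the fixed adjustment $f=W^{-1}L(v)\in\mathcal F$. By (1), Lemma 4 and the fact that $L$ is $1$-Lipschitz, for every $v$,
$$
n^2\,\mathrm{err}(\hat\tau_f)^2\le\kappa^{-1}\big(t^2\,\mathbb E\|M\xi\|^2+\mathbb E\|\partial Y\|_F^2\big)\le Ct^2\nu. \tag{8}
$$

*The direct effect is large.* Let $\psi(w)=\operatorname{tr}(\nabla L(w)M)$. Since $n\tau(z)=\operatorname{tr}\partial Y$, equation (7) gives
$$|n\tau(z)-t\,\psi(v+tM\xi)|\le Ct\sqrt\nu.$$
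By (3), $\psi(w)=\sigma^{-1}\mathbb E\langle Mg,\Pi(w+\sigma g)\rangle$, so $\psi$ is $(\sqrt\nu/\sigma)$-Lipschitz. Two independent Gaussians of scale $\sigma$ sum to one of scale $s$, so $\mathbb E\nabla L(v)=M$ and $\mathbb E\psi(v)=\nu$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi(v)\le\nu$. Also,
$$
\mathbb E\big(\psi(v+tM\xi)-\psi(v)\big)^2\le\frac{\nu}{\sigma^2}\,t^2\nu\le\frac\nu4.
$$
Together these bounds show that
$$
\mathbb E\,(n\tau(z)-t\nu)^2\le Ct^2\nu. \tag{9}
$$

Take $\Delta=t\nu/(4n)$, and let $\mathcal G$ contain all the populations constructed above. When $\nu$ exceeds a large constant, (9) and Chebyshev's inequality give condition 2 of Lemma 9, and (8) gives condition 3. The regret is therefore at least
$$\frac{t\nu}{16n}\ge\frac cn\min\{\gamma\nu,\ s\sqrt\nu\}.\qquad\square$$

## Appendix D: From Gaussian Width to the Jacobian

The idea is to extract the linear part of the map $g\mapsto\Pi(sg)$ while staying inside a fixed multiple of $K$. If $\nu_s$ were small, this would produce short vectors that correlate strongly with $g$, which regularity forbids.

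**Proof of Lemma 7.** Let $\Phi(g)=\Pi(sg)$ and $\lambda=2^{-m}$. Here $\omega(r)=sk=r^2/s$. The point $\Phi(g)$ maximizes $\langle g,a\rangle-\|a\|^2/(2s)$ over $K$, so
$$
\mathbb E\langle g,\Phi\rangle\ge\omega(r)-\frac{r^2}{2s}=\frac{\omega(r)}2.
$$
Lemma 8(a) with $v=0$ gives $\mathbb E\|\Phi\|^2\le6r^2$.

Let $\Phi=\sum_\ell\Phi_\ell$ be the Hermite decomposition by degree. By (3), $\Phi_1(g)=sM_sg$. For $|\rho|\le1$, define
$$
T_\rho\Phi(g)=\mathbb E_{g'}\,\Phi\big(\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_\ell\rho^\ell\Phi_\ell(g).
$$
This function takes values in $K$.

Bernstein's inequality states that $|P'(0)|\le2m\max_{[-1/2,1/2]}|P|$ for every real polynomial $P$ of degree at most $m$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1/2,1/2]$, with total variation norm at most $2m$, such that $\int P\,d\mu=P'(0)$ for all these polynomials.

Put $\Psi=\int T_\rho\Phi\,d\mu(\rho)$. Since $K$ is symmetric and convex, $\Psi(g)\in2mK$. Moreover,
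$$
\Psi=\Phi_1+\sum_{\ell>m}c_\ell\Phi_\ell,\qquad|c_\ell|\le2m\,2^{-\ell}\le m\lambda.
$$

Suppose for contradiction that $\nu_s<\lambda^2k$. Orthogonality of the Hermite components gives
$$
\mathbb E\langle g,\Psi\rangle=\mathbb E\langle g,\Phi\rangle\ge\frac{\omega(r)}2,\qquad\mathbb E\|\Psi\|^2\le s^2\nu_s+6m^2\lambda^2r^2\le7m^2\lambda^2r^2.
$$
Since $\lambda r\le R$, we have $\lambda^2r^2\le\frac\pi2\,\omega(\lambda r)^2$. Applying (4) at radius $\lambda r$, and then Cauchy-Schwarz, yields
$$
\frac{\omega(r)}2\le\mathbb E\Big[Z_{\lambda r}\Big(2m+\frac{\|\Psi\|}{\lambda r}\Big)\Big]\le\Big(2+\sqrt{7(1+\pi/2)}\Big)\,m\,\omega(\lambda r)\le7m\,\omega(\lambda r).
$$
This contradicts $m$-regularity. $\square$

## Appendix E: Rates for the Examples

**Proof of Corollary 2.** We have $2\le W_i\le C$. By the Gaussian contraction principle [LT91] and concavity, replacing $K$ by $\mathcal F$ changes $\omega$ by at most a constant factor. We may therefore estimate widths without the weights.

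(a) Consider any class $\{\sum_{h=1}^da_h\phi_h:|a_h|\le1\}$, where the $\phi_h$ have disjoint supports and comparable norms. It spans $d$ dimensions, so $\omega(r)\le r\sqrt d$. Choosing $a_h$ proportional to the sign of $\langle g,\phi_h\rangle$ gives $\omega(r)\gtrsim r\sqrt d$ for $r\le R$. The class is therefore $O(1)$-regular, and $r_\gamma\asymp\min\{\gamma d,R\}$. For strata, $R\asymp\sqrt n$. Apply Theorem 1.

(b) Again $\omega(r)\le r\sqrt d$, so $r_\gamma\le\gamma d$. Let $P$ be the projection onto $V$. With probability bounded away from zero, we have both $\|Pg\|\asymp\sqrt d$ and $\|Pg\|_\infty\lesssim\sqrt{d\log n/n}$. On this event, for $r\le\sqrt{n/\log n}$, a small constant multiple of $rPg/\sqrt d$ lies in $\mathcal F$ and has norm at most $r$. Thus $R\gtrsim\sqrt{n/\log n}$, and $\omega(r)\asymp r\sqrt d$ in this range. It follows that $r_\gamma\asymp\gamma d$ and that the class is $O(1)$-regular there. Apply Theorem 1.

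(c) Dudley's entropy bound [LT91] gives, for all $\delta$,
$$\omega(\delta\sqrt n)\lesssim\sqrt n\int_0^\delta\sqrt{\log N(\epsilon)}\,d\epsilon\lesssim\sqrt n\,\delta^{1-\beta/2}.$$
For the reverse bound, take $\delta\asymp n^{-1/(2+2\beta)}$ and cover $\mathcal F$ by $N(\delta)$ balls of normalized radius $\delta$ with centers in $\mathcal F$. For a small constant $\eta$, one of the resulting pieces has $\eta\delta$-covering number at least
$$N(\eta\delta)/N(\delta)\ge\exp(\delta^{-\beta}).$$
A translate of this piece lies in $\{f\in2\mathcal F:\|f\|\le\delta\sqrt n\}$. Sudakov's inequality [LT91] says that a set with Euclidean $\epsilon$-covering number $N$ has Gaussian width at least a constant times $\epsilon\sqrt{\log N}$. Hence $\omega(\delta\sqrt n)\gtrsim\sqrt n\,\delta^{1-\beta/2}$.

So $k(\delta\sqrt n)\asymp\delta^{-\beta}$ at this scale. Solving $\delta\sqrt n\asymp\delta^{-\beta}$ gives $r_\gamma\asymp n^{1/2-1/(2+2\beta)}$. The two width bounds also give $\omega(\lambda r_\gamma)\lesssim\lambda^{1-\beta/2}\omega(r_\gamma)$, so the class is $O(1)$-regular. Apply Theorem 1.

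(d) Divide the domain into $d=\ell^{d_0}$ equal cubes, with $\ell\asymp n^{1/(2\alpha+2d_0)}$. Each cube contains on the order of $n/d$ grid points, and $\sqrt n\,\ell^{-\alpha}\asymp d$.

Every $f\in\mathcal F$ is within Euclidean distance $O(d)$ of a vector in $[-1,1]^n$ that is constant on the cubes. Replacing $f$ by this vector changes $\mathrm{err}(\hat\tau_f)$ by $O(d/n)$. Theorem 5 for the piecewise constant class, with $k=d$ and $s=\sqrt d$, then gives regret $O(d/n)$.

Conversely, $\mathcal F$ contains a class of the form used in (a), with one bump of height $\asymp\ell^{-\alpha}$ in each cube. Its radius is of order $d$, so its minimax regret is of order $d/n$. Enlarging the class can only increase the regret. Finally, $d/n\asymp n^{-1/2-\alpha/(2\alpha+2d_0)}$. $\square$

## Appendix F: Sparse Spillovers

Each unit will respond to the treatment of one random member of its stratum, possibly itself. We choose the response so that, to first order, it looks like a shift of the unknown stratum mean.

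**Proof of Theorem 3.** Let $\eta=\sqrt n/d$. For a small constant $c_1\le1/4$, put
$$
a=c_1\sqrt\eta,\qquad t=c_1\min\{\gamma,\eta\},\qquad\sigma=t/a.
$$
Then $t\le\sigma\le1$. We first fix $c_1$ and then take the constant $C$ in the theorem large. This makes $\eta$ small, and it makes $d$ and $n$ large.

*Construction.* Let $G$ be the standard logistic distribution function. It satisfies $|G''|\le G'$ and $|G'''|\le G'$. Hence $G_\pm=G\mp aG'$ are distribution functions, and
$$e^{-|w|}\le G'(x+w)/G'(x)\le e^{|w|}.$$
Integrating this bound gives
$$
G(x-2a)\le G_+(x)\le G(x-a/2),\qquad G(x+a/2)\le G_-(x)\le G(x+2a).
$$
So each quantile of $G_+$ lies between $a/2$ and $2a$ above the corresponding quantile of $G$. Each quantile of $G_-$ lies between $a/2$ and $2a$ below it.

Independently, draw $v_h\sim N(0,1)$ for each stratum $h$. For each unit $i$, draw $U_i$ uniformly from $(0,1)$, and draw $\pi(i)$ uniformly from the stratum $h(i)$ that contains $i$. With clipping to $[-1,1]$, define
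$$
P_0:\ y_i=\operatorname{clip}\big(v_{h(i)}+\sigma G^{-1}(U_i)\big),\qquad P_1:\ y_i(z)=\operatorname{clip}\big(v_{h(i)}+\sigma G_{\xi_{\pi(i)}}^{-1}(U_i)\big).
$$
Here $\xi_j\in\{-1,+1\}$. Each outcome depends on at most one treatment and changes by at most $4t\le\gamma$. The probability that some treatment affects more than $\log n$ outcomes is at most $n/\lceil\log n\rceil!$, which is at most $1/16$ for large $n$.

*The data are indistinguishable.* It suffices to compare the unclipped outcomes. Let $\bar\xi_h$ be the mean of $\xi$ in stratum $h$. Under $P_1$, given $z$ and $v$, the outcomes are independent. After subtracting $v_h$ and dividing by $\sigma$, those in stratum $h$ have distribution function $G-\epsilon G'$, where $\epsilon=a\bar\xi_h$.

Define an intermediate law by replacing $G-\epsilon G'$ with $G(\cdot-\epsilon)$. By Taylor's theorem, the two densities differ by at most $C\epsilon^2G'(\cdot-\epsilon)$. Their $\chi^2$ divergence is therefore at most $C\epsilon^4$. So the KL divergence from $P_1$ to the intermediate law is at most
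$$Cna^4\,\mathbb E\bar\xi_h^4\le Ca^4/\eta^2=Cc_1^4.$$
The intermediate law is $P_0$ with each $v_h$ shifted by $t\bar\xi_h$. Its KL divergence to $P_0$ is at most
$$\frac{d\,t^2\,\mathbb E\bar\xi_h^2}{2}=\frac{t^2}{2\eta^2}\le\frac{c_1^2}2.$$
For small $c_1$, Pinsker's inequality and the triangle inequality give condition 1 of Lemma 9.

*The direct effect is large.* Under $P_1$, every direct effect is nonnegative. Unit $i$ has direct effect at least $t$ if $\pi(i)=i$, $|v_{h(i)}|\le1/4$ and $|G^{-1}(U_i)|\le1/4$, since no clipping then occurs. The strata are independent, and each contains such a unit with probability at least an absolute constant. By Chebyshev's inequality, there is an absolute constant $c_2>0$ such that $n\tau(z)\ge2c_2td$ with probability at least $7/8$. This is condition 2 with $\Delta=c_2td/n$.

*The oracle is accurate.* Take $f_i=\operatorname{clip}(v_{h(i)})$. Under either prior, $|y_i-f_i|\le\sigma|G^{-1}(U_i)|+2t$ and $\|\partial y\|_F^2\le Cnt^2$. By Lemma 4 and Markov's inequality, with probability at least $15/16$ over the population,
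$$
n\,\mathrm{err}(\hat\tau_f)\le C\sigma\sqrt n=\frac{C\sqrt\eta}{c_1}\,td.
$$
This is at most $n\Delta/10$ when $\eta$ is small.

Let $\mathcal G$ contain the constructed populations that satisfy this bound and in which no treatment affects more than $\log n$ outcomes. Then condition 3 holds, and Lemma 9 gives regret at least
$$\frac\Delta4\ge c\min\Big\{\frac{\gamma d}{n},\ \frac1{\sqrt n}\Big\}.\qquad\square$$
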